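\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{counterexample}[theorem]{Counterexample}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\PSD}{\mathbb S_+}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hS}{\widehat\Sigma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}

\title{Covariance-Robust Recourse Surrogates without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A recourse for a black-box classifier is often computed from a linear surrogate, and it may fail once the classifier is retrained. Bui, Nguyen, Yue and Nguyen protect the surrogate by letting an adversary move the covariance matrix of each class within a divergence ball. Their main result identifies the resulting surrogate with a regularized minimax probability machine: a Bures ball produces an $\ell_2$-penalty, while Fisher-Rao and LogDet balls produce class weights. We give a short proof of this result that uses no duality theorem and no optimality condition. The Quadratic, Fisher-Rao and LogDet cases all follow from one observation, namely that a single eigenvalue cannot cost more than the whole budget. The Bures case follows from the triangle inequality. The proof covers zero radii and, for the Quadratic and Bures balls, singular nominal matrices. It also corrects the scaling of the radius in the original Bures formula.
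\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A person who is turned down by a predictive model may ask what must change for the decision to be reversed. The answer, called a \emph{recourse}, is commonly computed from a hyperplane that imitates the model locally. Acting on the advice takes time, and the model may be retrained in the meantime. Bui, Nguyen, Yue and Nguyen~\cite{BNYN} address this difficulty with the coverage-validity-aware surrogate (CVAS). This hyperplane stays as far as possible from both class means in the Mahalanobis distance, after an adversary has perturbed the two covariance matrices.

Their main result says that this robustness amounts to regularization. It consists of a general reformulation~\cite[\S3.1]{BNYN}, which ties the CVAS to the minimax probability machine (MPM) of Lanckriet et al.~\cite{L01,L02}, and of four theorems~\cite[\S4]{BNYN}, which make the regularizer explicit for the Quadratic, Bures, Fisher-Rao and LogDet divergences. We prove all five statements.

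The proof in~\cite{BNYN}, which is the only proof of the whole result that we know, treats each divergence separately. The Quadratic case is quoted from~\cite{L02}. The Bures and LogDet cases import strong duality theorems for nonlinear semidefinite programs from~\cite{NKM} and~\cite{Le}, simplify the duals by matrix identities, and solve them by calculus. The Fisher-Rao case obtains a maximizer from a compactness lemma, shows that the constraint is active, and then optimizes over eigenvectors and eigenvalues. The link with the MPM rests on a multivariate Chebyshev bound for convex sets~\cite{BS}.

Related formulas appear in risk measurement. The Bures penalty also arises in the Gelbrich risk~\cite{NSFK}, which the survey~\cite[Proposition~6.11]{KSW} again derives by duality. Gao et al.~\cite{GLWZ} show that a Kullback-Leibler ball with fixed mean around a Gaussian distribution projects exactly onto every direction.

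\subsection{Worst-Case Variances by Direct Comparison}\label{sec:idea}

The duality theorems above describe the maximum of an \emph{arbitrary} linear function over a divergence ball. A hyperplane with slope $w$ sees only the variance $w^\top\Sigma w$. For this function we can write down an upper bound and a matrix that attains it. The proof has three components.
\begin{enumerate}
\item[(i)] \emph{Two margins.} For a normalized slope, the margins of the two class means add up to one, and the best intercept divides this total in proportion to the worst-case standard deviations. This condenses the argument of~\cite{L01,L02}. For the link with the MPM, Cantelli's scalar inequality suffices. The passage to one dimension is an instance of Popescu's projection property~\cite{Pop}.

\item[(ii)] \emph{An eigenvalue budget.} Three of the four balls bound a sum of non-negative costs, one for each eigenvalue of the perturbation. Each cost is then bounded by the budget, and a rank-one perturbation spends the entire budget on $w$. For the Fisher-Rao distance, the bound is the familiar comparison with the Thompson metric (see, e.g.,~\cite[Appendix~A.5]{YZ}), and the maximizer is the one found in~\cite{BNYN}. We observe that these two facts are a complete proof, and that the form of the cost plays no role.

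\item[(iii)] \emph{An aligned square root.} The Bures distance is the least Frobenius distance between square-root factors~\cite[Theorem~1]{BJL}; Nietert and Kuhn~\cite[Lemma~1.1]{NK} use this description in robust regression. To such factors we apply the triangle inequality and the rank-one perturbation of El Ghaoui and Lebret~\cite{EL}. The extremal factor turns out to be already aligned with the nominal one. We can therefore replace the minimization theorem of~\cite{BJL} by a one-line identity.
\end{enumerate}
These references record where the ideas come from, and none of their results is assumed below. Apart from routine facts, we use only the spectral theorem, the polar decomposition and Markov's inequality.

\subsection{Contributions}

\begin{itemize}
\item One proof for three theorems. Proposition~\ref{prop:budget}, whose proof takes a few lines, gives the Quadratic, Fisher-Rao and LogDet surrogates by substitution (Theorems~\ref{thm:quad}, \ref{thm:fr} and~\ref{thm:logdet}). The Lambert function enters only as the inverse of a scalar cost.
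\item The Bures surrogate without duality. Theorem~\ref{thm:bures} is proved by one argument for all radii and all ranks. The penalty coefficient is $\sqrt{\rho_y}$, where~\cite{BNYN} prints $\rho_y$ (Counterexample~\ref{counter}).
\item A self-contained reformulation. Proposition~\ref{prop:refor} holds for an arbitrary divergence and describes all optimal surrogates. The Gaussian equivalence and the coverage-validity trade-off of~\cite{BNYN} follow with little extra work.
\end{itemize}

Section~\ref{sec:cvas} sets up the robust surrogate and reduces it to a worst-case variance. Section~\ref{sec:examples} evaluates this variance for the four divergences, and Section~\ref{sec:tradeoff} deduces the trade-off. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Linear Surrogates under Covariance Shifts}\label{sec:cvas}

Each class $y\in\mc Y=\{-1,+1\}$ has a mean $\hmu_y\in\R^d$ and a nominal covariance matrix $\hS_y$ in the cone $\PSD^d$ of symmetric positive semidefinite matrices. A surrogate is an element of $\Theta=\{\theta=(w,b)\in\R^{d+1}:w\ne0\}$, and it predicts $\mc C_\theta(x)=\sign(w^\top x-b)$. As in the proofs of~\cite{BNYN}, a point on the hyperplane is an error for either class, so $\mc C_\theta(x)\ne y$ means $y(w^\top x-b)\le0$.

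For $\Sigma\in\PSD^d$, put
\[
 r_y(\theta,\Sigma)=\inf\big\{\|z\|_2:\ \mc C_\theta(\hmu_y+\Sigma^{1/2}z)\ne y\big\},
 \qquad \inf\emptyset=\infty.
\]
If $\Sigma$ is invertible, this is the Mahalanobis distance from $\hmu_y$ to the halfspace of the opposite label. Thus $r_{+1}(\theta,\Sigma)$ is the \emph{coverage} $\mathrm{Co}_\Sigma(\theta)$ of~\cite{BNYN}, and $r_{-1}(\theta,\Sigma)$ is the \emph{validity} $\mathrm{Va}_\Sigma(\theta)$. The formula extends both notions to singular matrices.

A divergence $\varphi$ and radii $\rho_y\ge0$ determine the balls and the worst-case standard deviations
\[
 \mc B_y=\{\Sigma\in\PSD^d:\varphi(\Sigma\parallel\hS_y)\le\rho_y\},
 \qquad
 \tau_y(w)=\sup_{\Sigma\in\mc B_y}\sqrt{w^\top\Sigma w}.
\]
The covariance-robust CVAS maximizes the smaller of the worst-case coverage and the worst-case validity:
\begin{equation}\label{eq:cvas}
 \max_{\theta\in\Theta}\ R(\theta),
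 \qquad
 R(\theta)=\min_{y\in\mc Y}\ \inf_{\Sigma\in\mc B_y} r_y(\theta,\Sigma).
\end{equation}

\begin{assumption}[Well-posedness]\label{ass}
Throughout, $\hmu_{+1}\ne\hmu_{-1}$, and $0<\tau_y(w)<\infty$ for all $w\neq0$ and $y\in\mc Y$.
\end{assumption}

This does not narrow the setting of~\cite{BNYN}, where the means are distinct and $\tau_y$ is real-valued. Positivity holds as soon as $\mc B_y$ contains one invertible matrix, and the original definitions of coverage and validity require such a matrix.

\subsection{Connection to Minimax Probability Machines}

Write $\PP\sim(\mu,\Sigma)$ if $\PP$ has mean $\mu$ and covariance matrix $\Sigma$. The robust MPM is the problem
\begin{equation}\label{eq:mpm}
 \min_{\theta\in\Theta}\ \max_{y\in\mc Y}\ \sup_{\Sigma\in\mc B_y}\ \sup_{\PP\sim(\hmu_y,\Sigma)}\PP(\mc C_\theta(X)\ne y).
\end{equation}
Its \emph{Gaussian version} allows only $\PP=\mc N(\hmu_y,\Sigma)$ in the last supremum. We compare these problems with~\eqref{eq:cvas} through the \emph{margins}
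\[
 m_y(\theta)=y(w^\top\hmu_y-b).
\]

\begin{lemma}[Distance and error probability]\label{lem:one}
Fix $y\in\mc Y$, $\theta\in\Theta$ and $\Sigma\in\PSD^d$. Let $m=m_y(\theta)$, $\sigma=\sqrt{w^\top\Sigma w}$ and $r=r_y(\theta,\Sigma)$. Then $r=0$ if $m\le0$, and $r=m/\sigma\in(0,\infty]$ if $m>0$. Moreover,
\[
 \sup_{\PP\sim(\hmu_y,\Sigma)}\PP(\mc C_\theta(X)\ne y)=\frac1{1+r^2}.
\]
\end{lemma}

\subsection{Equivalence and Optimal Surrogates}

Let $\mc W=\{w\in\R^d:w^\top(\hmu_{+1}-\hmu_{-1})=1\}$ be the set of normalized slopes.

\begin{proposition}[General reformulation]\label{prop:refor}
For an arbitrary divergence $\varphi$, the minimum in
\begin{equation}\label{eq:refor}
 \frac1\kappa=\min_{w\in\mc W}\ \sum_{y\in\mc Y}\tau_y(w)
\end{equation}
is attained and positive. Furthermore, the following hold.
\begin{enumerate}
\item[(i)] Problem~\eqref{eq:cvas} has optimal value $\kappa$. Its solutions are exactly the positive multiples of the pairs $(w,b)$ in which $w$ solves~\eqref{eq:refor} and
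\begin{equation}\label{eq:b}
 b=w^\top\hmu_y-y\kappa\,\tau_y(w).
\end{equation}
Both choices of $y$ give the same $b$.
\item[(ii)] Problem~\eqref{eq:cvas}, problem~\eqref{eq:mpm} and the Gaussian version of~\eqref{eq:mpm} have the same solutions.
\end{enumerate}
\end{proposition}

It remains to compute $\tau_y$.

\section{Four Robust Surrogates}\label{sec:examples}

Three of the four computations are instances of the next result. Here $\lambda_1(E),\dots,\lambda_d(E)$ are the eigenvalues of a symmetric matrix $E$.

\begin{proposition}[Eigenvalue budget]\label{prop:budget}
Let $g:\R\to[0,\infty]$ vanish at $0$ and be strictly increasing on $[0,\infty)$. Suppose that, for some $M\succ0$ and $t\ge0$,
\[
 \mc B_y=\Big\{\Sigma\in\PSD^d:\ \sum_{i=1}^d g\big(\lambda_i(E)\big)\le g(t),
 \ \text{ where } E=M^{-1/2}(\Sigma-\hS_y)M^{-1/2}\Big\}.
\]
Then $\tau_y(w)^2=w^\top(\hS_y+tM)w$ for all $w\in\R^d$.
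\end{proposition}

The choice $M=I$ adds a ridge to the covariance matrix, and the choice $M=\hS_y$ multiplies it by a class weight. In each theorem below, $\kappa$ is the reciprocal of the optimal value of the displayed problem, and either $y\in\mc Y$ may be used in the intercept. Assumption~\ref{ass} allows a singular $\hS_y$ in Theorems~\ref{thm:quad} and~\ref{thm:bures} whenever $\rho_y>0$.

\subsection{Quadratic Surrogate}

\begin{definition}[Quadratic divergence]
For $\Sigma,\hS\succeq0$, set $\mathds Q(\Sigma\parallel\hS)=\Tr[(\Sigma-\hS)^2]$.
\end{definition}

\begin{theorem}[Quadratic surrogate~\cite{L02,BNYN}]\label{thm:quad}
If $\varphi=\mathds Q$ and $w$ solves
\[
 \min_{w\in\mc W}\ \sum_{y\in\mc Y}\sqrt{w^\top(\hS_y+\sqrt{\rho_y}\,I)w},
\]
then $(w,b)$ solves~\eqref{eq:cvas} for $b=w^\top\hmu_y-y\kappa\sqrt{w^\top(\hS_y+\sqrt{\rho_y}\,I)w}$.
\end{theorem}

\subsection{Bures Surrogate}

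\begin{definition}[Bures divergence]
For $\Sigma,\hS\succeq0$, set
$\mathds B(\Sigma\parallel\hS)=\Tr[\Sigma+\hS-2(\hS^{1/2}\Sigma\hS^{1/2})^{1/2}]$.
\end{definition}

\begin{theorem}[Bures surrogate~\cite{BNYN}]\label{thm:bures}
If $\varphi=\mathds B$ and $w$ solves
\[
 \min_{w\in\mc W}\ \sum_{y\in\mc Y}\sqrt{w^\top\hS_yw}+\Big(\sum_{y\in\mc Y}\sqrt{\rho_y}\Big)\|w\|_2,
\]
then $(w,b)$ solves~\eqref{eq:cvas} for $b=w^\top\hmu_y-y\kappa\big(\sqrt{w^\top\hS_yw}+\sqrt{\rho_y}\,\|w\|_2\big)$. If $\varphi=\sqrt{\mathds B}$, the same holds with $\rho_y$ in place of $\sqrt{\rho_y}$.
\end{theorem}

The $\ell_2$-penalty comes from the following formula.

\begin{proposition}[Bures ball]\label{prop:bures}
For $\varphi=\mathds B$, we have $\tau_y(w)=\sqrt{w^\top\hS_yw}+\sqrt{\rho_y}\,\|w\|_2$.
\end{proposition}

The statement in~\cite[\S4.2]{BNYN} pairs $\varphi=\mathds B$ with the coefficient $\rho_y$, because a square root is lost in the last substitution of its proof. That formula is the correct one for the distance $\sqrt{\mathds B}$, so the slip only reparametrizes the radius. The next example shows that the correction is needed.

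\begin{counterexample}\label{counter}
Take $d=1$, $\hmu_{+1}=1$, $\hmu_{-1}=0$, $\hS_{\pm1}=1$, $\rho_{+1}=0$ and $\rho_{-1}=4$. Since $\mathds B(\Sigma\parallel1)=(\sqrt\Sigma-1)^2$, the balls are $\mc B_{+1}=\{1\}$ and $\mc B_{-1}=[0,9]$. Here $\mc W=\{1\}$, and $R(1,b)=\min\{1-b,\,b/3\}$ for $0<b<1$. Theorem~\ref{thm:bures} gives $b=3/4$, with value $1/4$. The coefficient $\rho_y$ would give $b=5/6$, with value $1/6$.
\end{counterexample}

\subsection{Fisher-Rao Surrogate}

The last two divergences are defined only for positive definite matrices. Accordingly, $\hS_y\succ0$ from now on, and the balls contain no singular matrix.

\begin{definition}[Fisher-Rao distance]
For $\Sigma,\hS\succ0$, set $\mathds F(\Sigma\parallel\hS)=\|\log(\hS^{-1/2}\Sigma\hS^{-1/2})\|_F$.
\end{definition}

\begin{theorem}[Fisher-Rao surrogate~\cite{BNYN}]\label{thm:fr}
Let $\varphi=\mathds F$ and $c_y=e^{\rho_y}$. If $w$ solves
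\begin{equation}\label{eq:weighted}
 \min_{w\in\mc W}\ \sum_{y\in\mc Y}\sqrt{c_y}\,\sqrt{w^\top\hS_yw},
\end{equation}
then $(w,b)$ solves~\eqref{eq:cvas} for $b=w^\top\hmu_y-y\kappa\sqrt{c_y}\sqrt{w^\top\hS_yw}$.
\end{theorem}

\subsection{LogDet Surrogate}

\begin{definition}[LogDet divergence]
For $\Sigma,\hS\succ0$, set $\mathds D(\Sigma\parallel\hS)=\Tr[\Sigma\hS^{-1}]-\log\det(\Sigma\hS^{-1})-d$.
\end{definition}

For $x\in[-1/e,0)$, the Lambert function $W_{-1}(x)$ is the solution $z\le-1$ of $ze^z=x$.

\begin{theorem}[LogDet surrogate~\cite{BNYN}]\label{thm:logdet}
The conclusion of Theorem~\ref{thm:fr} holds for $\varphi=\mathds D$ with $c_y=-W_{-1}(-e^{-\rho_y-1})$.
\end{theorem}

\section{Class Weights and Recourse Robustness}\label{sec:tradeoff}

The last two surrogates are recommended for recourse in~\cite[\S5]{BNYN}, because a larger $\rho_{-1}$ improves the nominal validity at the expense of the nominal coverage. This is shown there when one radius is zero. For arbitrary radii, it can be read off from~\eqref{eq:weighted}.

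\begin{corollary}[Coverage-validity trade-off]\label{cor:tradeoff}
Let $\theta$ be an optimal Fisher-Rao or LogDet surrogate. Then $\mathrm{Co}_{\hS_{+1}}(\theta)$ and $\mathrm{Va}_{\hS_{-1}}(\theta)$ depend on the radii only through $c_{-1}/c_{+1}$. The former is strictly decreasing in this ratio, and the latter is strictly increasing.
\end{corollary}

\section{Conclusions}

We reproved the regularization theorems of~\cite{BNYN} by bounding the variance along the slope and exhibiting a rank-one perturbation that attains the bound. The argument also explains the form of each regularizer. A budget on the additive change of the covariance matrix gives a ridge, a budget on its relative change gives a class weight, and a budget on the change of its square-root factor gives an $\ell_2$-penalty. Any other divergence of the form in Proposition~\ref{prop:budget} is handled by solving one scalar equation, whether or not its balls are convex.

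\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:cvas}}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Choose a unit vector $u$ with $-y\Sigma^{1/2}w=\sigma u$. The point $\hmu_y+\Sigma^{1/2}z$ is misclassified exactly when $\sigma u^\top z\ge m$, which gives the formula for $r$.

The upper bound on the probability is trivial if $m\le0$. If $m>0$, the variable $V=yw^\top(\hmu_y-X)$ has mean $0$ and variance $\sigma^2$, and Markov's inequality gives Cantelli's bound
\[
 \PP(\mc C_\theta(X)\ne y)=\PP(V\ge m)
 \le\frac{\mathbb E[(mV+\sigma^2)^2]}{(m^2+\sigma^2)^2}
 =\frac{\sigma^2}{m^2+\sigma^2}=\frac1{1+r^2}.
\]
For the lower bound we may assume $r<\infty$. Take $t>r$, so that $\sigma t\ge m$. In an orthonormal basis containing $u$, let $Z$ have independent coordinates, each equal to $t$ with probability $1/(1+t^2)$ and to $-1/t$ otherwise. These coordinates have mean $0$ and variance $1$. Hence $X=\hmu_y+\Sigma^{1/2}Z$ has the required moments, and it is misclassified whenever $u^\top Z=t$. Now let $t\downarrow r$.
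\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refor}]
Each $\tau_y$ is a supremum of seminorms, and hence a norm by Assumption~\ref{ass}. The set $\mc W$ is nonempty, closed and avoids the origin, so the minimum in~\eqref{eq:refor} is attained and positive.

(i) By Lemma~\ref{lem:one}, $R(\theta)=\min_y m_y(\theta)/\tau_y(w)$ if both margins are positive, and $R(\theta)=0$ otherwise. The margins add up to $w^\top(\hmu_{+1}-\hmu_{-1})$. If $R(\theta)>0$, we may therefore multiply $\theta$ by a positive number so that $w\in\mc W$, without changing $R(\theta)$. Then
\[
 1=\sum_{y}m_y(\theta)\ \ge\ R(\theta)\sum_y\tau_y(w)\ \ge\ \frac{R(\theta)}{\kappa}.
\]
Thus $R(\theta)\le\kappa$, with equality exactly when $w$ solves~\eqref{eq:refor} and $m_y(\theta)=\kappa\tau_y(w)$ for both $y$. These two equations are~\eqref{eq:b}. For every solution $w$ of~\eqref{eq:refor} they determine the same $b$, because their sum reads $1=1$.

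(ii) By Lemma~\ref{lem:one}, the objective of~\eqref{eq:mpm} equals $1/(1+R(\theta)^2)$. Under $\mc N(\hmu_y,\Sigma)$, the error probability is $\Phi(-r_y(\theta,\Sigma))$ if $m_y(\theta)>0$ and at least $1/2$ otherwise, where $\Phi$ is the standard normal distribution function. The Gaussian objective thus equals $\Phi(-R(\theta))<1/2$ if $R(\theta)>0$, and it is at least $1/2$ if $R(\theta)=0$. As $\kappa>0$, both objectives are minimized exactly at the maximizers of $R$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:examples}}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
Let $w\ne0$, $v=M^{1/2}w$ and $\Sigma\in\mc B_y$. An eigenvalue of $E$ above $t$ would alone cost more than $g(t)$, and the other costs are non-negative. Hence $E\preceq tI$, and
\[
 w^\top(\Sigma-\hS_y)w=v^\top Ev\le t\|v\|_2^2=t\,w^\top Mw.
\]
Equality holds for $E=t\,vv^\top/\|v\|_2^2$. This matrix has eigenvalues $t,0,\dots,0$, so the corresponding $\Sigma=\hS_y+M^{1/2}EM^{1/2}\succeq0$ belongs to $\mc B_y$.
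\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:quad}, \ref{thm:fr} and~\ref{thm:logdet}]
Apply Proposition~\ref{prop:budget} with the following data.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccccc}
\toprule
$\varphi$ & $M$ & $g(s)$ & $t$ & $\sum_i g(\lambda_i(E))$ & $g(t)$\\
\midrule
$\mathds Q$ & $I$ & $s^2$ & $\sqrt{\rho_y}$ & $\mathds Q(\Sigma\parallel\hS_y)$ & $\rho_y$\\
$\mathds F$ & $\hS_y$ & $(\log(1+s))^2$ & $c_y-1$ & $\mathds F(\Sigma\parallel\hS_y)^2$ & $\rho_y^2$\\
$\mathds D$ & $\hS_y$ & $s-\log(1+s)$ & $c_y-1$ & $\mathds D(\Sigma\parallel\hS_y)$ & $\rho_y$\\
\bottomrule
\end{tabular}
\end{center}
In the last two rows, $I+E=\hS_y^{-1/2}\Sigma\hS_y^{-1/2}$, and we set $g(s)=\infty$ for $s\le-1$, which excludes the singular $\Sigma$. In the last row, the definition of $W_{-1}$ says that $c_y\ge1$ and $c_ye^{-c_y}=e^{-\rho_y-1}$, that is, $g(c_y-1)=\rho_y$. We obtain $\tau_y(w)^2=w^\top(\hS_y+\sqrt{\rho_y}I)w$ in the first row and $\tau_y(w)^2=c_y\,w^\top\hS_yw$ in the other two. Proposition~\ref{prop:refor} now gives the three theorems.
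\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bures}]
By homogeneity, assume $\|w\|_2=1$. Put $S=\hS_y^{1/2}$, so that $\|Sw\|_2=\sqrt{w^\top\hS_yw}$. Call $A\in\R^{d\times d}$ \emph{aligned} if $AS\in\PSD^d$. In that case $AS$ is the positive semidefinite square root of $(AS)^\top AS=SA^\top AS$, and therefore
\begin{equation}\label{eq:aligned}
 \mathds B(A^\top A\parallel\hS_y)=\Tr[A^\top A+S^2-2AS]=\|A-S\|_F^2.
\end{equation}

Given $\Sigma\in\mc B_y$, take a polar decomposition $\Sigma^{1/2}S=UP$ with $U$ orthogonal and $P\in\PSD^d$. Then $A=U^\top\Sigma^{1/2}$ is aligned and $A^\top A=\Sigma$. By the triangle inequality and~\eqref{eq:aligned},
\[
 \sqrt{w^\top\Sigma w}=\|Aw\|_2\le\|Sw\|_2+\|A-S\|_F\le\|Sw\|_2+\sqrt{\rho_y}.
\]

To attain this bound, choose a unit vector $u$ with $Sw=\|Sw\|_2\,u$, and let $A=S+\sqrt{\rho_y}\,uw^\top$. This matrix is aligned because $AS=S^2+\sqrt{\rho_y}\,\|Sw\|_2\,uu^\top$. Hence $A^\top A\in\mc B_y$ by~\eqref{eq:aligned}, while $Aw=(\|Sw\|_2+\sqrt{\rho_y})\,u$.
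\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bures}]
Insert the formula of Proposition~\ref{prop:bures} into Proposition~\ref{prop:refor}. The last assertion follows because $\sqrt{\mathds B}\le\rho_y$ means $\mathds B\le\rho_y^2$.
\end{proof}

\subsection{Proof of Section~\ref{sec:tradeoff}}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
Write $\sigma_y(w)=\sqrt{w^\top\hS_yw}$ and $q=\sqrt{c_{-1}/c_{+1}}$. By~\eqref{eq:b} and Lemma~\ref{lem:one}, an optimal $\theta$ satisfies $r_y(\theta,\hS_y)=\kappa\sqrt{c_y}$. Dividing~\eqref{eq:weighted} by $\sqrt{c_{+1}}$ and by $\sqrt{c_{-1}}$ gives
\[
 \frac1{\mathrm{Co}_{\hS_{+1}}(\theta)}=\min_{w\in\mc W}\big(\sigma_{+1}(w)+q\,\sigma_{-1}(w)\big),
 \qquad
 \frac1{\mathrm{Va}_{\hS_{-1}}(\theta)}=\min_{w\in\mc W}\big(q^{-1}\sigma_{+1}(w)+\sigma_{-1}(w)\big).
\]
Both minima are attained and $\sigma_y>0$ on $\mc W$. Hence the first minimum is strictly increasing in $q$, and the second is strictly decreasing.
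\end{proof}

\end{document}
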